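# Norm Convergence for Split Equality and Multiple-Sets Split Equality Problems with Box Constraints, and Its Failure in Rank Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple-sets split equality problem (MSSEP) one looks for $x\in\bigcap_iC_i$ and $y\in\bigcap_jQ_j$ with $Ax=By$. With one set on each side, it is the split equality problem (SEP). Shi, Chen and Wu proved that a relaxed projection algorithm converges weakly when a solution exists. We show that the same algorithm converges in norm if the sets are given by pointwise bounds in $L^2$ spaces and $G=[A,-B]$ has rank at most two. For such sets, norm convergence also holds in every finite rank, provided that closing the cone generated by $A(\bigcap C_i)-B(\bigcap Q_j)$ enlarges its lineality space by at most one dimension. An explicit example with nonnegativity constraints shows that neither "two" nor "one" can be increased. In particular, alternating projections between the positive cone of an infinite-dimensional $L^2$ space and a closed affine subspace of finite codimension $r$ that meets it always converge in norm if and only if $r\le2$. This disproves a conjecture of Bauschke and Borwein.

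## 1. Introduction and Preliminaries

### 1.1. Introduction

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. Given closed convex sets $C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$, the MSSEP asks for
$$x\in\bigcap_{i=1}^NC_i,\qquad y\in\bigcap_{j=1}^MQ_j,\qquad Ax=By.\tag{1}$$
The case $N=M=1$ is Moudafi's SEP [3]. The choice $B=I$ gives the split feasibility problems of [1, 2].

After adding copies of the whole space, we may take $M=N$. Put
$$H=H_1\times H_2,\quad S_i=C_i\times Q_i,\quad S=\bigcap_iS_i,\quad G(x,y)=Ax-By.$$
Throughout, $G\neq0$ and the solution set $\Gamma=S\cap\ker G$ is nonempty.

Shi, Chen and Wu [4, Theorems 7 and 11] studied the iteration
$$w_{n+1}=\big((1-\alpha_n)I+\alpha_nP_{S_{i(n)}}\big)(I-\gamma G^*G)w_n\tag{2}$$
with cyclic $i(n)$. They proved weak convergence to a solution when $0<\gamma<2/\|G\|^2$ and $\alpha_n\in(0,1)$ stays away from $0$ and $1$. Later work on the MSSEP includes self-adaptive step sizes [5] and convergence rates under Hölder regularity [6].

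For arbitrary convex sets, projection methods need not converge in norm. This was shown by Hundal [7], with simplifications in [8] and recently in [9]. These examples use specially constructed cones, whereas constraints in applications are often pointwise bounds. Bauschke and Borwein [10] proved that alternating projections between the positive cone of a Hilbert lattice and a hyperplane meeting it converge in norm. They conjectured the same for affine subspaces of finite codimension. Borwein, Sims and Tam [11] discuss the conjecture and give further sufficient conditions for related methods. To our knowledge, it has remained open.

We strengthen the conclusion of [4] for pointwise bounds, without modifying the algorithm. For a convex cone $K$, write $\operatorname{lin}K=K\cap(-K)$. Define
$$K=\{tGz:t\ge0,\ z\in S\},\qquad \kappa=\dim\operatorname{lin}\overline K-\dim\operatorname{lin}K,\tag{3}$$
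where $\kappa$ is used only when $G$ has finite rank. For sets given by pointwise bounds in $L^2$ spaces and $G$ of finite rank, we prove the following.

* The iterates converge in $L^p$, $1\le p<2$, on every set of finite measure.
* They converge in norm if $\kappa\le1$. This covers every problem of rank at most two and every problem with $K$ closed (Theorems 9 and 15).
* There is one explicit problem with rank three and $\kappa=2$ for which norm convergence fails for every admissible choice of coefficients (Theorem 11).

The norm convergence theorem extends to infinite rank under condition (N) below. It also allows additional convex constraints that hold strictly at some solution. No error bound is assumed. Indeed, none is available even for the positive cone of $\ell^2$ and $Gx=\sum_j2^{-j}x_j$: the unit vectors have residuals tending to zero but distance one from $\Gamma$.

Our wider range of coefficients and our weak convergence arguments are standard; see [4, 12]. The norm convergence proof compares each coordinate with a reflected path, as in Skorokhod's formula [13]. The counterexample uses the principle behind [7], namely that many small turns can move a point far while losing little norm. What is new there is that three linear equations and the positive cone suffice to force these turns.

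### 1.2. Preliminaries

We write $P_S$ for the metric projection, $d(\cdot,S)$ for the distance, and $\rightharpoonup$ for weak convergence.

**Lemma 1** (Opial; see [14]). *Suppose that $\|w_n-z\|$ converges for every $z$ in a nonempty set $\Gamma\subset H$, and that all weak cluster points of $\{w_n\}$ lie in $\Gamma$. Then $\{w_n\}$ converges weakly to a point of $\Gamma$.*

**Lemma 2.** *Let $0\le\alpha,\gamma\le2$ and $\|G\|=1$. If a closed convex set $S$ contains the closed ball with center $z$ and radius $\eta\ge0$, then*
$$\|u+\alpha(P_Su-u)-z\|^2\le\|u-z\|^2-\alpha(2-\alpha)d(u,S)^2-2\alpha\eta\,d(u,S).\tag{4}$$
*For all $w,z\in H$,*
$$\|w-\gamma G^*Gw-z\|^2\le\|w-z\|^2-\gamma(2-\gamma)\|Gw\|^2+2\gamma\langle Gw,Gz\rangle.\tag{5}$$

*Proof.* Let $d=d(u,S)>0$. Apply $\langle u-P_Su,z'-P_Su\rangle\le0$ to $z'=z+\eta(u-P_Su)/d\in S$. This gives $\langle P_Su-u,u-z\rangle\le-d^2-\eta d$. Both inequalities now follow by expanding the squares. ∎

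The maps $I+\alpha(P_S-I)$ and $I-\gamma G^*G$ in Lemma 2 are well known to be nonexpansive [14].

All measures below are $\sigma$-finite, and pointwise statements hold almost everywhere. A *box* in $L^2(\Omega)$ is a nonempty set $\{w:l\le w\le h\}$, where $l,h:\Omega\to[-\infty,\infty]$ are measurable. The positive cone, the whole space and all singletons are boxes. We identify $L^2(\Omega_1)\times L^2(\Omega_2)$ with $L^2$ of the disjoint union, so a product of boxes is a box.

**Lemma 3.** *Let $S_1,\dots,S_N$ be boxes with nonempty intersection $S$. Then $S$ is a box and, pointwise,*
$$|P_Sw-w|=\max_i|P_{S_i}w-w|.$$
*Moreover, $P_{S_i}w-w=\theta\,(P_Sw-w)$ for a measurable function $0\le\theta\le1$ depending on $i$ and $w$.*

*Proof.* Projection onto a box is pointwise truncation, and the assertions hold for intervals of $\mathbb R$. ∎

Our general hypothesis on the cone $K$ in (3) is the following.

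**(N)** *The space $V=\operatorname{lin}K$ is finite-dimensional, and there are a subspace $W\supset V$ with $\dim W\le\dim V+1$ and a constant $\nu$ such that*
$$d(k,W)\le\nu\,d(k+k',W)\qquad(k,k'\in K).\tag{6}$$

It does not require finite rank. For instance, it holds with $W=\{0\}$ if $G$ maps $S$ into the positive cone of an $L^2$ space.

**Lemma 4.** *Let $G$ have finite rank. Then $\kappa\le\operatorname{rank}G-1$. If $\kappa\le1$, then* (N) *holds.*

*Proof.* If $\kappa=\operatorname{rank}G$, the convex set $K$ is dense in the finite-dimensional space $G(H)$. It then equals $G(H)$, so $\kappa=0$, a contradiction.

Now let $\kappa\le1$ and $W=\operatorname{lin}\overline K$. The projection of $K$ onto $W^\perp$ lies in the closed cone $K_0=\overline K\cap W^\perp$, and $K_0\cap(-K_0)=\{0\}$. The unit vectors of $K_0$ form a compact set, which therefore has positive distance from $-K_0$. This gives (6). ∎

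## 2. Iterative Algorithm for SEP

In this section $S=C\times Q$. We first prove norm convergence and then show where it fails.

**Algorithm 5.** Starting from any $w_0=(x_0,y_0)\in H$, set
$$u_n=w_n-\gamma_nG^*Gw_n,\qquad w_{n+1}=(1-\alpha_n)u_n+\alpha_nP_Su_n,\tag{7}$$
where, for some $\delta\in(0,1]$,
$$\delta\le\alpha_n\le2-\delta,\qquad \delta\le\gamma_n\|G\|^2\le2-\delta.\tag{8}$$

Every choice of coefficients allowed in [4] satisfies (8). By rescaling $G$ and $\gamma_n$, we assume $\|G\|=1$ when analyzing the algorithms. Put
$$r_n=\|Gw_n\|+d(w_n,S).$$

**Lemma 6.** *For Algorithm 5, $\|w_n-z\|$ is nonincreasing for every $z\in\Gamma$, $\sum r_n^2<\infty$, and $\{w_n\}$ converges weakly to a point of $\Gamma$.*

*Proof.* By Lemma 2,
$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2-\delta\big(\|Gw_n\|^2+d(u_n,S)^2\big).$$
Since $r_n\le3\|Gw_n\|+d(u_n,S)$, we get $\sum r_n^2<\infty$. Thus all weak cluster points lie in $\Gamma$, and Lemma 1 applies. ∎

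For use in Section 3, we let the relaxation vary from point to point. Let $S=\{l\le w\le h\}$ be a box and let $\gamma_n$ satisfy (8). We call $\{w_n\}$ a *box iteration* if there are measurable functions $0\le\theta_n\le2$ with
$$u_n=w_n-\gamma_nG^*Gw_n,\quad w_{n+1}=u_n+\theta_n(P_Su_n-u_n),\quad \sum_nd(w_n,S)^2<\infty.\tag{9}$$
Define
$$\Lambda_n=-\sum_{k<n}\gamma_kGw_k,\qquad \tau_n=\sum_{k<n}\|\Lambda_{k+1}-\Lambda_k\|.$$

**Lemma 7.** *A box iteration satisfies $\sum r_n^2<\infty$ and converges weakly to some $w^*\in\Gamma$. For $z\in S$,*
$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2-2\langle\Lambda_{n+1}-\Lambda_n,Gz\rangle.\tag{10}$$
*Moreover, there are points $z_n\in S$ such that*
$$\|w_n-z_n\|\to0,\qquad \tau_n\|Gz_n\|\to0.\tag{11}$$

*Proof.* Inequality (4) on the real line gives $|w_{n+1}-z|\le|u_n-z|$ pointwise. Together with (5), this proves (10). Taking $z\in\Gamma$ in the same two inequalities gives $\sum\|Gw_n\|^2<\infty$. Hence $\sum r_n^2<\infty$, and Lemma 1 gives weak convergence.

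If some $r_m=0$, the sequence is eventually a constant solution and (11) is trivial. Otherwise, let $m=m(n)$ minimize $r_k$ over $0\le k\le n$. Then $m(n)\to\infty$. Put $z_n=P_Sw_m$, so that $\|Gz_n\|\le r_m$. By (10),
$$\|w_n-z_n\|^2\le r_m^2+4r_m\sum_{m\le k<n}r_k\le5\sum_{k\ge m}r_k^2\to0.$$
For fixed $j$ and $n\geq j$,
$$\tau_n\|Gz_n\|\le2r_m\sum_{k<j}r_k+2\sum_{k\ge j}r_k^2.$$
Let $n\to\infty$ and then $j\to\infty$. ∎

The next lemma is the main step.

**Lemma 8.** *Let $\{w_n\}$ be a box iteration with weak limit $w^*$.*

1. *If $V=\operatorname{lin}K$ is finite-dimensional, then $|w_n-w^*|\rightharpoonup0$.*
2. *If* (N) *holds, then $\|w_n-w^*\|\to0$.*

*Proof.* Since $Gw^*=0$, translation by $w^*$ changes neither $K$ nor the form of (9). So assume $w^*=0$; then $l\le0\le h$. Reverse the sign of all functions on $\{l<0=h\}$ and adjust $G$ accordingly. Now $\Omega$ is the disjoint union of
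$$\Omega_0=\{l<0<h\},\qquad\Omega_+=\{l=0<h\},\qquad\{l=h=0\}.$$
By (10), $\rho=\lim\|w_n\|$ exists.

Put $s_n=P_Su_n-u_n$ and $b_n=\theta_ns_n$, so that
$$w_{n+1}-w_n=G^*(\Lambda_{n+1}-\Lambda_n)+b_n.$$
We have $\|s_n\|\le2r_n$ and $\|w_{n+1}-w_n\|\le6r_n$. Hence the functions
$$\varepsilon_m=\sup_{n\ge m}\max\{|s_n|,\ |w_n-P_Sw_n|,\ |w_{n+1}-w_n|\}$$
satisfy $\|\varepsilon_m\|^2\le41\sum_{n\ge m}r_n^2\to0$. For $n\ge m$, pointwise,
$$\begin{gathered}l-\varepsilon_m\le w_n\le h+\varepsilon_m,\\ b_n>0\ \Rightarrow\ w_{n+1}\le l+\varepsilon_m,\qquad b_n<0\ \Rightarrow\ w_{n+1}\ge h-\varepsilon_m.\end{gathered}\tag{12}$$

*Step 1: the sequence $P_V\Lambda_n$ converges.* Let $z\in S$. By (10), $\|w_n-z\|^2+2\langle\Lambda_n,Gz\rangle$ is nonincreasing. Its first term tends to $\rho^2+\|z\|^2$. Therefore $\langle\Lambda_n,k\rangle$ has a limit in $[-\infty,\infty)$ for each $k\in K$. For $k\in V$ this applies to $\pm k$, so the limit is finite.

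Put $v_n=G^*P_V\Lambda_n$. Expanding in a basis of $V$ shows that
$$\zeta_m:=\sup_{j,k\ge m}|v_j-v_k|$$
belongs to $L^2$ and tends to zero in norm.

*Step 2: proof of the first assertion.* Suppose that $z\in L^2(\Omega_0)$ and $|z|\le j\min\{-l,h\}$ for some $j\geq 1$. Then $\pm z/j\in S$, so $Gz\in V$. Such functions are dense in $L^2(\Omega_0)$. Consequently, $G^*\xi=0$ on $\Omega_0$ whenever $\xi\perp V$. In particular, on $\Omega_0$,
$$w_{n+1}-w_n=v_{n+1}-v_n+b_n.$$

Fix a point of $\Omega_0$ and $m<n$. Let $k$ be the largest index in $(m,n]$ with $b_{k-1}>0$, or let $k=m$ if there is none. By (12), $w_k\le w_m+2\varepsilon_m$. Also $w_n-w_k\le\zeta_m$. Together with the symmetric argument, this gives
$$|w_n-w_m|\le2\varepsilon_m+\zeta_m\quad\text{on }\Omega_0.$$
Thus $w_n$ converges in $L^2(\Omega_0)$, necessarily to zero.

On $\{l=h=0\}$ we have $|w_n|\le\varepsilon_n$. On $\Omega_+$ we have $0\le|w_n|-w_n\le2\varepsilon_n$. Since $w_n\rightharpoonup0$, it follows that
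$$\|w_n\mathbf 1_{\Omega\setminus\Omega_+}\|\to0,\qquad\int g|w_n|\to0\quad(g\in L^2).\tag{13}$$
This proves the first assertion. By (11), both limits also hold for $z_n$.

*Step 3: comparison with a reflected scalar path.* Assume (N). Write $W=V\oplus\mathbb Re$, where $e\perp V$ is a unit vector or zero. Let $\Pi=I-P_W$ and put
$$a=G^*e,\qquad\lambda_n=\langle\Lambda_n,e\rangle,\qquad f_n=G^*\Pi(\Lambda_{n+1}-\Lambda_n).$$
Then $a=0$ on $\Omega_0$, and for $m\le n$,
$$w_n-w_m=a(\lambda_n-\lambda_m)+v_n-v_m+\sum_{m\le k<n}(f_k+b_k).\tag{14}$$

For $z\in S$ and $\xi\in H_3$ we claim that
$$\int|z|\,|G^*\Pi\xi|\le2\nu\|\xi\|\,\|Gz\|.\tag{15}$$
Let $z'$ be the restriction of $z$ to $\{z\,G^*\Pi\xi\ge0\}$, and let $z''=z-z'$. Both belong to $S$, because $S$ is a box containing $0$. The integral equals $\langle\Pi Gz'-\Pi Gz'',\xi\rangle$. By (6), both $\|\Pi Gz'\|$ and $\|\Pi Gz''\|$ are at most $\nu\|Gz\|$. This proves (15).

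Applying (15) to $P_Sw_n$ gives $\int|w_nf_n|\le(4\nu+2)r_n^2$. Also $u_n^2\ge w_{n+1}^2$ pointwise, and $\|u_n\|\le\|w_n\|$. Therefore
$$E:=\sum_n\big(|w_nf_n|+u_n^2-w_{n+1}^2\big)\in L^1.$$

For the rest of this step we work on $\Omega_+$. Put
$$F_n=\sum_{k<n}|f_k|,\qquad Z=\sum_k\max\{-b_k,0\}.$$
If $b_k<0$, then $u_k>h$ and
$$u_k^2-w_{k+1}^2=|b_k|\big(2h+(2-\theta_k)(u_k-h)\big)\ge2h|b_k|.$$
Hence $hZ\le E$ where $h<\infty$, and $Z=0$ where $h=\infty$.

Choose a strictly positive $D\in L^2$ with $D\ge\max\{\sqrt E,|w_0|,\varepsilon_0,\zeta_0\}$. Then $w_n\ge-D$ and $|w_{n+1}-w_n|\le D$ for all $n$. At each point,
$$w_k>2D\ \text{ for all }m\le k\le n\quad\Longrightarrow\quad|w_n-w_m-a(\lambda_n-\lambda_m)|\le3D.\tag{16}$$
Indeed, under this hypothesis (12) gives $h>D$ and $b_k\le0$ for $m\le k<n$. So $\sum_{m\le k<n}|b_k|\le Z\le D$. Also $\sum_{m\le k<n}|f_k|\le E/(2D)\le D$. Now (16) follows from (14).

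Define
$$p_n=\lambda_n-\min_{k\le n}\lambda_k,\qquad q_n=\max_{k\le n}\lambda_k-\lambda_n,\qquad R_n=p_n+q_n,$$
and
$$\pi_n=\max_{k\le n}a(\lambda_n-\lambda_k)=a^+p_n+a^-q_n.$$
Then
$$\pi_n-2D-F_n-Z\le w_n\le\pi_n+6D\quad\text{on }\Omega_+.\tag{17}$$
The lower bound follows from (14), $w_m\ge-D$, and maximization over $m\leq n$. The upper bound is clear if $w_n\le2D$. Otherwise, take the least $m$ such that $w_k>2D$ throughout $[m,n]$. Then $m\ge1$ and $w_m\le3D$, so (16) gives the bound.

*Step 4: an asymptotic formula for inner products.* On $\Omega_+$ we have $z_n\ge0$, and
$$\int_{\Omega_+}(6D+F_n+Z)z_n\to0.$$
For $D$ this follows from (13). For $F_n$ it follows from (15) and (11). For $Z$, note that $0\le Zz_n\le E$ and that $z_n\to0$ in measure on sets of finite measure, so dominated convergence applies.

Since $F_m\le F_n$ for $m\le n$, relations (11), (13) and (17) give
$$\langle w_m,w_n\rangle=p_m\int_{\Omega_+}a^+z_n+q_m\int_{\Omega_+}a^-z_n+o(1)$$
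as $n\to\infty$, uniformly in $m\le n$. The product $az_n$ vanishes outside $\Omega_+$, so the two integrals differ by $\langle e,Gz_n\rangle$. Moreover, $q_m\le\tau_n$. Writing $\sigma_n=\int_{\Omega_+}a^+z_n$ and using (11), we obtain
$$\sup_{m\le n}|\langle w_m,w_n\rangle-R_m\sigma_n|\to0.\tag{18}$$
In particular, $R_n\sigma_n\to\rho^2$.

*Step 5: conclusion.* Suppose that $\rho>0$. If $\{\lambda_n\}$ were bounded, (17) would give $|w_n|\le g$ on $\Omega_+$ for a fixed $g\in L^2$. Then (13) would give $\rho=0$. So, replacing $e$ by $-e$ if necessary, we may assume that $\{\lambda_n\}$ is unbounded above.

Let $m\to\infty$ through indices with $q_m=0$. For these, $p_m=R_m\to\infty$. Put $\Omega'=\Omega_+\cap\{a>0\}$ and $\hat z_m=z_m\mathbf 1_{\Omega'}\geq 0$. By (17), $|w_m|\le6D$ on $\Omega_+\setminus\Omega'$. Thus (11), (13) and (18) give
$$\|w_m-\hat z_m\|\to0,\qquad\int D\hat z_m\to0,\qquad\int aR_m\hat z_m\to\rho^2.\tag{19}$$
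Let $n=n(m)>m$ be the first index with
$$\lambda_n-\lambda_m\notin(-R_m/2,\ R_m/4).$$
One of the following cases occurs for infinitely many $m$, and we restrict attention to those $m$.

*Case 1: $\lambda_n-\lambda_m\le-R_m/2$.* The increments of $\{\lambda_k\}$ tend to zero. So, for large $m$, the running minimum does not change on $[m,n]$. Hence $p_n\le R_m/2$ and $R_n\le5R_m/4$.

By (17), $w_n\le aR_m/2+6D$ on $\Omega'$. Integrating against $\hat z_m$ gives $\limsup\langle w_m,w_n\rangle\le\rho^2/2$. But (18) gives $\liminf\langle w_m,w_n\rangle\ge4\rho^2/5$, a contradiction.

*Case 2: $\lambda_n-\lambda_m\ge R_m/4$.* Put $\phi_m=aR_m+6D-w_m$. It is nonnegative on $\Omega'$ by (17), and $\int\phi_m\hat z_m\to0$ by (19). We claim that
$$w_n\ge w_m+\tfrac14aR_m-7D-\tfrac32\phi_m\quad\text{on }\Omega'.\tag{20}$$
Where $w_m\le aR_m/2+6D$, we have $\phi_m\ge aR_m/2$. There the right side is at most $-D\le w_n$.

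At every other point of $\Omega'$, $w_k>2D$ throughout $[m,n]$. Indeed, this holds at $m$. If it holds up to some $k<n$, then (16) gives $w_k\ge w_m-aR_m/2-3D>3D$, and so $w_{k+1}>2D$. Applying (16) on $[m,n]$ now proves (20).

Integrating (20) against $\hat z_m$ gives $\liminf\langle w_m,w_n\rangle\ge5\rho^2/4$. This contradicts the Cauchy–Schwarz inequality. Hence $\rho=0$. ∎

**Theorem 9.** *Let $C$ and $Q$ be boxes in $L^2$ spaces, and let the SEP be consistent. Let $w^*\in\Gamma$ be the weak limit of a sequence generated by Algorithm 5.*

1. *If $G$ has finite rank, then $w_n\to w^*$ in $L^p$, $1\le p<2$, on every set of finite measure.*
2. *If* (N) *holds, then $w_n\to w^*$ in norm. This is the case if $G$ has finite rank and $\kappa\le1$, and in particular whenever $\operatorname{rank}G\le2$.*

*Proof.* By Lemma 6, $\{w_n\}$ is a box iteration with $\theta_n=\alpha_n$. In finite rank, Lemma 8 gives $L^1$ convergence on sets of finite measure. Boundedness in $L^2$ and Hölder's inequality then give the first assertion. The second follows from Lemmas 4 and 8. ∎

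We now show that the bounds on $\kappa$ and on the rank are sharp. Let $H_1=H_2=\ell^2$, indexed by the positive integers, and let $C$ and $Q$ be the positive cones. For $w=(x,y)$, define
$$\varphi_1(w)=\sum_j\frac{x_j}{2^j}-\sum_k\frac{y_k}{k},\qquad
\varphi_2(w)=\sum_j\frac{x_j}{8^j}-\sum_k\frac{y_k}{k^5},\qquad
\varphi_3(w)=\sum_k\frac{y_k}{2^{k^2}}.\tag{21}$$
These functionals are bounded and linearly independent. Let $U$ be their common kernel, and let $G$ be any bounded operator with $\ker G=U$. Then $G$ has rank three, and $\|Gw\|$ is equivalent to $\sum_{i=1}^3|\varphi_i(w)|$.

For $w\in S\cap U$, the third equation gives $y=0$, and the first then gives $x=0$. Thus $\Gamma=\{0\}$. For $i\ge2$, consider the closed convex cones
$$\Gamma_i=\{(x,y)\in S:\ \varphi_1(x,y)=\varphi_2(x,y)=0,\ \ y_k=0\text{ for }k<i\}.$$
We use two standard identities for projection onto a closed convex cone:
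$$\|P_{\Gamma_i}w\|=\sup\{\langle w,z\rangle:z\in\Gamma_i,\ \|z\|\le1\},\qquad\|P_{\Gamma_i}w\|^2+d(w,\Gamma_i)^2=\|w\|^2.$$

**Lemma 10.** *There is a constant $c$, depending only on $G$, such that for all $i\ge2$:*

1. *$\|Gz\|\le c\,2^{-i^2}\|z\|$ for $z\in\Gamma_i$;*
2. *$d(w,\Gamma_i)\le c\,i^6\,2^{(i-1)^2}\big(\|Gw\|+d(w,S)\big)$ for $w\in H$;*
3. *$d(z,\Gamma_{i+1})\le c\|z\|/i$ for $z\in\Gamma_i$;*
4. *$\|P_{\Gamma_i}w\|\ge c^{-1}i^{-6}\|x\|$ for $w=(x,y)\in S$.*

*Proof.* We begin with a correction estimate. If $w\in S$ and $y_k=0$ for $k<i$, then there is $w'\in S$ with
$$w+w'\in\Gamma_i,\qquad\|w'\|\le9i^6\big(|\varphi_1(w)|+|\varphi_2(w)|\big).\tag{22}$$
Let $X_j$ be $2^j$ times the $j$th unit vector of $H_1$, and let $Y_k$ be $k$ times the $k$th unit vector of $H_2$. The map $(\varphi_1,\varphi_2)$ sends $X_j$ to $(1,4^{-j})$ and $Y_k$ to $-(1,k^{-4})$.

First add $|\varphi_1(w)|X_1$ or $|\varphi_1(w)|Y_i$ to make $\varphi_1$ vanish. The added vector has norm at most $i|\varphi_1(w)|$ and changes $\varphi_2$ by at most $|\varphi_1(w)|$.

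Next choose $j$ with $i^{-4}/8<4^{-j}\le i^{-4}/2$. The vectors $X_1+Y_i$ and $X_j+Y_i$ lie in $\ker\varphi_1$ and have norm at most $4i^2$. The value of $\varphi_2$ is at least $i^{-4}/2$ on the first and at most $-i^{-4}/2$ on the second. Adding a nonnegative multiple of one of them makes $\varphi_2$ vanish and proves (22).

(1) On $\Gamma_i$, only $\varphi_3$ can be nonzero, and its sum runs over $k\ge i$.

(2) Replace $w$ by its positive part $(x,y)$. Then
$$\sum_{k<i}y_k\le2^{(i-1)^2}\varphi_3(x,y)\le c\,2^{(i-1)^2}\big(\|Gw\|+d(w,S)\big).$$
Set these coordinates to zero. The resulting values of $|\varphi_1|$ and $|\varphi_2|$ satisfy a bound of the same form, and (22) applies.

(3) Let $z=(x,y)\in\Gamma_i$ and $\mu=\sum_j2^{-j}x_j=\sum_{k\ge i}y_k/k$. The equation $\varphi_2(z)=0$ gives
$$\sum_j4^{-j}(2^{-j}x_j)\le i^{-4}\mu.$$
So the indices with $4^{-j}>2i^{-4}$ contribute at most $\mu/2$ to $\mu$. By the Cauchy–Schwarz inequality,
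$$\mu\le2\|x\|\Big(\sum_{4^{-j}\le2i^{-4}}4^{-j}\Big)^{1/2}\le4i^{-2}\|z\|.$$
Put $t=y_i/i\le\mu$ and $\tilde z=z+t(Y_{i+1}-Y_i)$. Then $\tilde z\in S$, its $y$-coordinates vanish up to index $i$, and
$$\varphi_1(\tilde z)=0,\qquad|\varphi_2(\tilde z)|\le4ti^{-5}.$$
Applying (22) with $i+1$ yields
$$d(z,\Gamma_{i+1})\le(2i+1)t+36(i+1)^6i^{-5}t\le c\|z\|/i.$$

(4) Apply (22) to $(x,0)$. This gives $z\in\Gamma_i$ with $z\ge(x,0)$ and $\|z\|\le ci^6\|x\|$. Since $w\ge0$, we have $\langle w,z\rangle\ge\|x\|^2$. ∎

**Theorem 11.** *Consider the rank-three SEP just defined. For every choice of coefficients satisfying* (8) *and every $w_0=(x_0,y_0)\ge0$ with $x_0\ne0$, Algorithm 5 gives*
$$w_n\rightharpoonup0\qquad\text{and}\qquad\lim_n\|w_n\|>0.$$
*For this problem $\kappa=2$.*

*Proof.* By Lemma 6, $w_n\rightharpoonup0$, the norms $\|w_n\|$ are nonincreasing, and $\sum r_n^2<\infty$. Below, $c$ denotes constants independent of $i$ and $n$.

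Let $n_i$ be the first index with $r_{n_i}\le2^{i-i^2}$. The sequence $\{n_i\}$ is nondecreasing, and
$$\sum_{n<n_i}r_n\le2^{i^2-i}\sum_nr_n^2\le c\,2^{i^2-i}.$$
Let $z\in\Gamma_i$ with $\|z\|\le1$. Both $z$ and $w_{n+1}-u_n$ are nonnegative. So Lemma 10(1) gives
$$\langle w_{n+1}-w_n,z\rangle\ge-\gamma_n\langle Gw_n,Gz\rangle\ge-c\,2^{-i^2}r_n.$$
Sum over $m\le n<n_i$ and take the supremum over $z$. This gives
$$\beta_i:=\|P_{\Gamma_i}w_{n_i}\|\ge\|P_{\Gamma_i}w_m\|-c\,2^{-i}\qquad(0\le m\le n_i).\tag{23}$$
With $m=0$, Lemma 10(4) yields
$$\beta_i\ge c^{-1}i^{-6}\|x_0\|-c\,2^{-i}.\tag{24}$$

Now let $z=P_{\Gamma_i}w_{n_i}$. Parts (2) and (3) of Lemma 10 give
$$\|w_{n_i}-z\|\le ci^62^{-i},\qquad\|P_{\Gamma_{i+1}}z\|^2\ge(1-ci^{-2})\beta_i^2.$$
Use (23) with $i+1$ and $m=n_i$. For all large $i$ we obtain
$$\beta_{i+1}\ge(1-ci^{-2})\beta_i-ci^62^{-i}.$$
If $j$ is large, then $\prod_{i\ge j}(1-ci^{-2})\ge1/2$, and hence
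$$\inf_{i\ge j}\beta_i\ge\tfrac12\beta_j-c\sum_{i\ge j}i^62^{-i}.$$
By (24), the right side is positive for large $j$.

If $\{n_i\}$ were bounded, it would eventually equal an index $n$ with $r_n=0$. Then $w_n=0$ and $\beta_i=0$ for large $i$, which is impossible. Thus $n_i\to\infty$, and $\lim\|w_n\|\ge\inf_{i\ge j}\beta_i>0$.

Finally, $\kappa\ge2$ by Theorem 9, and $\kappa\le2$ by Lemma 4. ∎

**Corollary 12.** *Let $C$ be the positive cone of an infinite-dimensional $L^2$ space, and let $r\geq1$ be an integer. The following are equivalent.*

1. *For every closed affine subspace $\mathcal A$ of codimension $r$ that meets $C$, and every $x_0$, the sequence $x_{n+1}=P_CP_{\mathcal A}x_n$ converges in norm.*
2. *$r\le2$.*

*Proof.* Let $r\le2$. Write $\mathcal A=\{x:Ax=b\}$, where $A$ is the orthogonal projection onto the $r$-dimensional normal space $H_3$ of $\mathcal A$. Fix $t>\|b\|$ and take $H_2=\mathbb R$, $Q=\{t\}$, $By=yb/t$ and $y_0=t$. Then $1\le\|G\|^2<2$, so $\alpha_n=\gamma_n=1$ satisfies (8). Algorithm 5 becomes $x_{n+1}=P_CP_{\mathcal A}x_n$, $y_n=t$, and Theorem 9 applies.

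Let $r\ge3$. In Theorem 11, take $G=I-P_U$ and $\alpha_n=\gamma_n=1$. The iteration is then $w_{n+1}=P_SP_Uw_n$. Normalized indicators of disjoint sets of finite positive measure define a linear isometry
$$\iota:\ell^2\times\ell^2\times\mathbb R^{r-3}\to L^2$$
that commutes with taking positive parts. The subspace $\mathcal A=\iota(U\times\{0\})\oplus(\operatorname{ran}\iota)^\perp$ has codimension $r$. Alternating projections from $\iota(w_0,0)$ produce $\iota(w_n,0)$, which does not converge in norm. ∎

## 3. Iterative Algorithm for MSSEP

We return to problem (1), with $S=\bigcap_iS_i$ and with $K$ and $\kappa$ as in (3).

**Algorithm 13.** Starting from any $w_0\in H$, set
$$u_n=w_n-\gamma_nG^*Gw_n,\qquad w_{n+1}=(1-\alpha_n)u_n+\alpha_nP_{S_{i(n)}}u_n.\tag{25}$$
The coefficients satisfy (8). For some integer $J$, every $J$ consecutive terms of $\{i(n)\}$ include each of $1,\dots,N$.

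This contains iteration (2) under the hypotheses of [4].

**Lemma 14.** *For arbitrary closed convex sets with $\Gamma\neq\emptyset$, Algorithm 13 satisfies $\sum_nd(w_n,S_i)^2<\infty$ for each $i$, and $\{w_n\}$ converges weakly to a point of $\Gamma$.*

*Proof.* Put $t_n=\|Gw_n\|+d(u_n,S_{i(n)})$. For $z\in\Gamma$, Lemma 2 gives
$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2-\tfrac\delta2t_n^2,$$
so $\sum t_n^2<\infty$. Both $\|w_{n+1}-w_n\|$ and $d(w_n,S_{i(n)})$ are at most $2t_n$. Since $i$ is selected at some step in $[n,n+J-1]$,
$$d(w_n,S_i)\le2\sum_{k=n}^{n+J-1}t_k.$$
The right side is square-summable. Thus all weak cluster points lie in $\Gamma$, and Lemma 1 applies. ∎

**Theorem 15.** *Let the MSSEP be consistent. Then Algorithm 13 converges weakly to a solution $w^*$. Suppose further that $H_1$ and $H_2$ are $L^2$ spaces and that, for some solution $(\bar x,\bar y)$, each $C_i$ is a box or a neighborhood of $\bar x$, and each $Q_i$ is a box or a neighborhood of $\bar y$.*

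1. *If $G$ has finite rank, then $w_n\to w^*$ in $L^p$, $1\le p<2$, on every set of finite measure.*
2. *If* (N) *holds, then $w_n\to w^*$ in norm. This is the case if $G$ has finite rank and $\kappa\le1$, and in particular whenever $\operatorname{rank}G\le2$.*

*For every $N$ and every admissible choice of coefficients and indices, norm convergence can fail when all the sets are boxes, $\operatorname{rank}G=3$ and $\kappa=2$.*

*Proof.* Weak convergence is Lemma 14.

Suppose first that all the sets are boxes. By Lemma 3, (25) has the form (9) with $0\le\theta_n\le\alpha_n$. By Lemmas 3 and 14,
$$\sum_nd(w_n,S)^2\le\sum_i\sum_nd(w_n,S_i)^2<\infty.$$
Hence $\{w_n\}$ is a box iteration, and both assertions follow as in Theorem 9.

In the general case, replace each $C_i$ or $Q_i$ that is not a box by the whole space. Call the resulting products $\hat S_i$, and put $\bar w=(\bar x,\bar y)$. If $z\in\bigcap_i\hat S_i$, then $\bar w+t(z-\bar w)\in S$ for small $t>0$, and $G$ maps this point to $tGz$. So the replacement does not change $K$.

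Let $T_n$ be the nonexpansive map that performs step $n$ for the modified problem. Then $w_{n+1}=T_nw_n+\xi_n$, where $\xi_n$ consists of the relaxed projection steps toward the removed sets. Choose $\eta>0$ such that each removed set contains the closed ball of radius $\eta$ about $\bar x$ or $\bar y$, respectively. Apply (5), and then (4) in each component, to get
$$\|w_{n+1}-\bar w\|^2\le\|w_n-\bar w\|^2-2\eta\|\xi_n\|.$$
Thus $\eta_m:=\sum_{n\ge m}\|\xi_n\|\to0$.

For $n\ge m$, define $w^{(m)}_m=w_m$ and $w^{(m)}_{n+1}=T_nw^{(m)}_n$. This is an orbit of Algorithm 13 for a problem with boxes only. So both assertions hold for it and its weak limit $w^{(m)}_\infty$. By nonexpansiveness, $\|w_n-w^{(m)}_n\|\le\eta_m$ for $n\ge m$. Passing to weak limits gives $\|w^*-w^{(m)}_\infty\|\le\eta_m$. Therefore
$$\big\|(w_n-w^*)-(w_n^{(m)}-w_\infty^{(m)})\big\|\le2\eta_m.$$
Letting $n\to\infty$ and then $m\to\infty$ proves both assertions for $\{w_n\}$.

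For the last statement, take every $S_i$ to be the positive cone in Theorem 11. ∎
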